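# Single-Channel Data Broadcast with Non-Uniform Transmission Times: A Short Proof by Random Phases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kenyon and Schabanel gave a randomized $(3+\varepsilon)$-approximation algorithm for broadcasting messages of arbitrary lengths and costs on one channel, without preemption. We give a short, self-contained proof of their theorem. Our server works in rounds and sends each message at regularly spaced rounds, starting from a random phase. The spacings are given by an explicit formula, the schedule is periodic, and its analysis reduces to the mean and variance of a single gap.

With a better choice of spacings, the same analysis lowers the expected ratio to $2+\varepsilon$. We also give a direct proof of their other main result, that the single-channel problem is *NP*-hard even without broadcast costs.

## 1 Introduction

### 1.1 Motivation

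A broadcast server transmits a fixed set of messages over and over, and each client listens until the message it wants comes up. When lengths differ, clients wait for two reasons. Their message may be sent rarely, or the channel may be held by a long transmission. Kenyon and Schabanel [7] turned each reason into a lower bound, and showed that a combination of the two is within a factor 3 of the optimum.

This paper gives a simple explanation of why the two bounds suffice. In a suitable random periodic schedule, the first accounts for the *mean* of the gap between two broadcasts of a message, and the second controls its *variance*.

### 1.2 Problem definition

There is one channel and there are $m$ messages, each with a length, a request probability and a broadcast cost. The server fixes an infinite schedule without seeing the requests. It may stay idle, but it may not interrupt a broadcast. A request waits until the next broadcast of its message begins. The goal is to minimize the average wait plus the broadcast cost per unit of time.

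### 1.3 Background

For unit lengths, the relaxation in which each message is sent at perfectly regular intervals goes back to Ammar and Wong [2]. Bar-Noy, Bhatia, Naor and Schieber [3] extend it to costs and several channels. Kenyon, Schabanel and Young [9] obtain an approximation scheme for unit lengths, bounded costs and a constant number of channels. They make the gaps more regular by serving similar messages in round-robin order.

For arbitrary lengths, the best ratio we know of in the literature is the 3 of [7], whose algorithm draws every broadcast independently at random. The proof has five ingredients:

1. an approximation of arbitrary schedules by periodic ones;
2. the solution of a convex program by Lagrange multipliers;
3. a search for the multiplier, with a sensitivity estimate;
4. a fictitious message representing idle time;
5. a renewal computation, with an exchange of limit and expectation.

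The journal version [8] also contains strong *NP*-hardness and a deterministic algorithm. We do not treat deterministic algorithms, and our comparisons and theorem numbers refer to [7]. Independent draws also underlie the constant-factor guarantee of Saurav and Vaze [11] for the related age-of-information problem.

Several ideas used below are borrowed. The lower bound and the shape of the hardness reduction are from [7]. Proving such bounds over a finite horizon is customary in work on the age of information; see for instance [13]. The square-root rule is from [2] and, with lengths, from [12]. Interleaving evenly spaced streams, as in fair queueing, was proposed for broadcast by Hameed and Vaidya [6] and for status updates by Akar, Liyanaarachchi and Ulukus [1]; both evaluate it experimentally. The variance of superposed periodic streams is a classical computation of Cox and Smith [4]. We have not seen it used to prove an approximation ratio for this problem.

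### 1.4 The results

Our main contribution is a new proof of the approximation theorem [7, Theorem 10], for all values of its parameters (Theorem 4). The proof, including that of the lower bound, needs none of the five ingredients above. It uses only the Cauchy–Schwarz inequality, the inequality of arithmetic and geometric means, and the additivity of variance. As in [7], the algorithm is randomized and generates its single-channel schedule on the fly. The period may be exponentially long, but each broadcast takes polynomial time to produce.

If a one-dimensional search is put back, the ratio improves to $2+\varepsilon$ (Theorem 7). No constant below 2 can be proved against the lower bounds of [7].

Finally, we reprove the hardness theorem [7, Theorem 7] without first showing that a periodic optimal schedule exists (Theorem 3).

### 1.5 Organization of the paper

Section 2 fixes the notation and Section 3 proves the lower bound. Section 4 states the hardness result, which is not used afterwards. Section 5 proves the approximation theorem. The appendices contain the hardness proof, the implementation details and the ratio 2.

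## 2 Definitions and Notations

**The input.** Message $M_i$ has length $\ell_i>0$, request probability $p_i\ge0$ and cost $c_i\ge0$, with $\sum_i p_i=1$. Let $\mathcal L=\sum_i\ell_i$. Running times refer to rational data written in binary. The inequalities hold for real data.

**The schedule.** A schedule $S$ is a sequence of non-overlapping broadcasts in $[0,\infty)$. A *gap* of $M_i$ is the interval between the starts of two consecutive broadcasts of $M_i$. Given a horizon $T$, let $n_i$ be the number of starts of $M_i$ in $[0,T)$. They cut $[0,T]$ into $n_i+1$ intervals, the *pieces* of $M_i$, of which the first may have length zero.

**The objective function.** Let $\mathrm{ART}(S,T)$ be the expected wait of a request that arrives uniformly in $[0,T]$ and asks for $M_i$ with probability $p_i$. Let $\mathrm{BC}(S,T)=\sum_i n_ic_i/T$. Their upper limits as $T\to\infty$ are $\mathrm{ART}(S)$ and $\mathrm{BC}(S)$, and
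$$\mathrm{COST}(S)=\mathrm{ART}(S)+\mathrm{BC}(S),\qquad \mathrm{OPT}=\inf_S\mathrm{COST}(S).$$

**The spacings.** For a vector $\tau$ of positive numbers, define
$$A(\tau)=\frac12\sum_i p_i\tau_i,\qquad B(\tau)=\frac12\sum_i\frac{\ell_i^2}{\tau_i},\qquad D(\tau)=\sum_i\frac{c_i}{\tau_i},\qquad \rho(\tau)=\sum_i\frac{\ell_i}{\tau_i},$$
and let $G=A+B+D$. We call $\tau$ *feasible* if $\rho(\tau)\le1$. Note that $A$ is linear, while $B$, $D$ and $\rho$ are non-increasing in every coordinate.

**Lemma 1 (Waiting time).** *For every schedule $S$ and every $T>0$,*
$$\mathrm{ART}(S,T)\ \ge\ \frac1{2T}\sum_i p_i\sum_g g^2\ \ge\ \frac12\sum_i\frac{p_iT}{n_i+1},$$
*where $g$ runs over the lengths of the pieces of $M_i$. If $S$ has period $T$ and broadcasts every message, then $\mathrm{ART}(S)$ equals the middle expression, with $g$ running instead over the lengths of the first $n_i$ gaps of $M_i$.*

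*Proof.* A request for $M_i$ waits at least until the end of its piece, and exactly until the end of its gap. Over an interval of length $g$, the time remaining to the end integrates to $g^2/2$. The second inequality is Cauchy–Schwarz. □

## 3 The lower bound

For $0\le\alpha\le1$, the bound of [7] is
$$\mathrm{LB}_\alpha=\inf_{\tau\text{ feasible}}\big\{(1-\alpha)A(\tau)+\alpha B(\tau)+D(\tau)\big\}.$$

**Lemma 2 ($\mathrm{LB}_\alpha$).** *Every single-channel schedule $S$ satisfies $\mathrm{COST}(S)\ge\mathrm{LB}_\alpha$.*

*Proof.* We may assume that $S$ has finite cost, and hence infinitely many broadcasts. Let $T$ be the end of a broadcast and put $\tau_i=(T+\mathcal L)/(n_i+1)$. Since $\sum_i n_i\ell_i\le T$, the vector $\tau$ is feasible.

A request arriving during a broadcast waits at least until that broadcast ends, so $\mathrm{ART}(S,T)\ge\sum_i n_i\ell_i^2/(2T)$. Together with Lemma 1 and $1/\tau_i\le(n_i+1)/T$, this gives
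$$\begin{aligned}
A(\tau)&\le(1+\mathcal L/T)\,\mathrm{ART}(S,T),\\
B(\tau)&\le\mathrm{ART}(S,T)+O(1/T),\\
D(\tau)&\le\mathrm{BC}(S,T)+O(1/T),
\end{aligned}$$
with constants depending only on the input. Add these with weights $1-\alpha$, $\alpha$ and $1$, and let $T\to\infty$. □

## 4 On the hardness of finding an optimal solution

**Theorem 3 (*NP*-hardness [7, 8]).** *Deciding whether some single-channel schedule has cost at most a given rational number is strongly NP-hard, for rational lengths and probabilities and zero broadcast costs.*

*Proof.* See Appendix A. □

## 5 A single channel approximation algorithm with random phases

**Theorem 4 ([7, Theorem 10]).** *There is a randomized polynomial-time algorithm which, given $\varepsilon>0$, produces a single-channel schedule $S$ such that, for every $0<\alpha<1$,*
$$E[\mathrm{COST}(S)]\le\max\Big(\frac1\alpha,\frac2{1-\alpha}\Big)\,\mathrm{LB}_\alpha+\varepsilon.$$
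*In particular, $E[\mathrm{COST}(S)]\le3\,\mathrm{LB}_{1/3}+\varepsilon\le3\,\mathrm{OPT}+\varepsilon$.*

Letting $\varepsilon\to0$ gives:

**Corollary 5.** $\mathrm{LB}_{1/3}\le\mathrm{OPT}\le3\,\mathrm{LB}_{1/3}$.

*Proof of Theorem 4.* Messages with $p_i=0$ need never be sent, and deleting them does not increase $\mathrm{LB}_\alpha$. We therefore assume that all $p_i>0$.

*Design of the algorithm.* We want feasible spacings for which $G$ is small. We meet the two requirements separately and add the results. Let
$$s=\sum_j\sqrt{p_j\ell_j},\qquad x_i=s\sqrt{\frac{\ell_i}{p_i}},\qquad y_i=\sqrt{\frac{\ell_i^2+2c_i}{p_i}}.$$
Then $\rho(x)=1$, and every feasible $\sigma$ satisfies
$$A(x)\le A(\sigma),\qquad G(y)\le G(\sigma).\tag{1}$$
The first inequality is Cauchy–Schwarz: $2A(x)=s^2\le2A(\sigma)\rho(\sigma)$. The second holds because $t=y_i$ minimizes $p_it+(\ell_i^2+2c_i)/t$ over $t>0$.

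*Description of the algorithm.*

1. Set $\delta=\varepsilon$. Choose integers $k_i$ such that $\tau_i=k_i\delta$ lies in $[x_i+y_i,\ x_i+y_i+2\delta]$. Since $\tau\ge x$, the vector $\tau$ is feasible.
2. Draw independent *phases* $u_i$, uniform in $\{0,\dots,k_i-1\}$.
3. In round $r=0,1,2,\dots$, give a turn to each of $M_1,\dots,M_m$ in order. Broadcast $M_j$ if $r\equiv u_j\pmod{k_j}$, and otherwise skip it at once. End the round with a pause of length $\delta(1-\rho(\tau))$.

Empty rounds need not be simulated one by one, so the running time is polynomial (Appendix B).

*Analysis of the performance ratio.* Everything rests on the following lemma.

**Lemma 6 (Random phases).** *Let $\delta>0$, and let $k_1,\dots,k_m$ be positive integers such that $\tau=(k_i\delta)_i$ is feasible. Then steps 2 and 3 produce a periodic schedule $S$ with $E[\mathrm{COST}(S)]\le G(\tau)$.*

Assume the lemma for a moment. We have $A(\tau)\le A(x)+A(y)+\varepsilon$ by linearity. Since $\tau\ge y$, we also have $B(\tau)\le B(y)$ and $D(\tau)\le D(y)$. By (1), for every feasible $\sigma$,
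$$\begin{aligned}
E[\mathrm{COST}(S)]&\le A(x)+G(y)+\varepsilon\\
&\le2A(\sigma)+B(\sigma)+D(\sigma)+\varepsilon\\
&\le\max\Big(\frac1\alpha,\frac2{1-\alpha}\Big)\big\{(1-\alpha)A(\sigma)+\alpha B(\sigma)+D(\sigma)\big\}+\varepsilon.
\end{aligned}$$
Taking the infimum over $\sigma$ proves the first claim. Lemma 2 then gives the second. □

*Proof of Lemma 6.* Write $\rho=\rho(\tau)$. The schedule repeats every $K=k_1\cdots k_m$ rounds. Whatever the phases, these rounds last
$$T=K\delta(1-\rho)+\sum_j\frac K{k_j}\,\ell_j=K\delta$$
and contain $T/\tau_i$ broadcasts of $M_i$. Hence $\mathrm{BC}(S)=D(\tau)$.

Fix $i$ and condition on $u_i$. Consider the gap of $M_i$ that begins in a given round $r\equiv u_i\pmod{k_i}$. It contains $k_i$ pauses and, for each $j$, the turns of $M_j$ in $k_i$ consecutive rounds. (These rounds begin with $r$ if $j\ge i$, and with $r+1$ if $j<i$.) Its length is therefore
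$$g=\tau_i(1-\rho)+\sum_j\ell_jN_j,$$
where $N_j$ is the number of these rounds that are congruent to $u_j$ modulo $k_j$.

Here $N_i=1$, and each other $N_j$ depends only on $u_j$, so the $N_j$ are independent. Each equals $\lfloor k_i/k_j\rfloor$ plus a Bernoulli variable whose mean is the fractional part of $k_i/k_j$. Thus $\mathrm{Var}(N_j)\le E[N_j]=\tau_i/\tau_j$, and
$$E[g]=\tau_i(1-\rho)+\tau_i\rho=\tau_i,\qquad \mathrm{Var}(g)\le\sum_j\ell_j^2\,\frac{\tau_i}{\tau_j}=2\tau_iB(\tau).$$
So each of the $T/\tau_i$ gaps of $M_i$ in a period satisfies $E[g^2]\le\tau_i^2+2\tau_iB(\tau)$. By Lemma 1,
$$E[\mathrm{ART}(S)]\le\sum_ip_i\,\frac{\tau_i^2+2\tau_iB(\tau)}{2\tau_i}=A(\tau)+B(\tau).\qquad\square$$

**Remark ▶** By Lemma 2 and (1), $\mathrm{OPT}\ge\mathrm{LB}_0\ge s^2/2\ge\frac12\sum_ip_i\ell_i$. The choice $\varepsilon=\frac\eta2\sum_ip_i\ell_i$ therefore gives the purely multiplicative ratio $3+\eta$. ◀

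This completes the proof of the approximation theorem of [7]. Since Lemma 6 accepts any feasible spacings, we can also apply it to nearly optimal ones.

**Theorem 7 (Ratio 2).** *Theorem 4 remains true with the factor $\max\big(\frac1\alpha,\frac1{1-\alpha}\big)$. In particular, on one channel, an expected cost of at most $2\,\mathrm{OPT}+\varepsilon$ is achievable in randomized polynomial time. Moreover, the supremum over all inputs of $\mathrm{OPT}/\sup_\alpha\mathrm{LB}_\alpha$ is exactly 2.*

*Proof.* See Appendix C. □

## Appendix A: Omitted proof of hardness

*Proof of Theorem 3. Construction.* In $N$-Partition we are given positive integers $N,b,a_1,\dots,a_m$ with $\sum_ia_i=Nb$. The question is whether the $a_i$ can be split into $N$ groups of sum $b$. This problem contains 3-Partition, so it is strongly *NP*-hard [5].

As in [7], we add a separator message $M_0$. All costs are zero. Put $P=N(b+1)$ and
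$$\ell_0=1,\quad\tau_0=b+1,\qquad\ell_i=a_i,\quad\tau_i=P\quad(i\ge1),$$
so that $\rho(\tau)=1$. Let $p_i=\theta\ell_i/\tau_i^2$ for $i\ge0$, where $\theta=N(b+1)^2/(N+b)$ makes these sum to 1. All numerators and denominators are polynomial in $Nb$. We ask for a schedule of cost at most $\theta/2$.

*If a partition exists,* cycle through its groups without idling, sending $M_0$ before each group. All gaps of $M_i$ have length $\tau_i$, so the cost is $A(\tau)=\theta/2$.

*If no partition exists,* we show that $\mathrm{OPT}>\theta/2$. Take a schedule $S$ of finite cost and let $T$ be the end of a broadcast. Charge 1 per unit of idle time in $[0,T]$, and charge $\ell_i(g/\tau_i-1)^2$ for each piece of $M_i$ of length $g$. Let $\Delta$ be the total charge, and expand the squares.

- The quadratic terms sum to at most $2T\,\mathrm{ART}(S,T)/\theta$, by Lemma 1.
- The linear terms sum to $-2T\rho(\tau)=-2T$.
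- The constant terms sum to $\sum_i(n_i+1)\ell_i$, which together with the idle time makes $T+\mathcal L$.

Hence
$$\Delta\le T\Big(\frac{2\,\mathrm{ART}(S,T)}\theta-1\Big)+\mathcal L.\tag{2}$$

Call $N$ consecutive gaps of $M_0$ within $[0,T)$ a *block*. We claim that the idle time and the gaps contained in a block are charged at least $\gamma=1/(4P^2)$ in total. Suppose not. Then the block has less than $1/2$ of idle time, and every gap of any $M_i$ inside it satisfies $|g-\tau_i|<1/2$.

The busy time in each gap of $M_0$ is then an integer strictly between $b$ and $b+3/2$. So each such gap holds $M_0$ and other messages of total length exactly $b$, and the block is shorter than $P+1/2$. No $M_i$ with $i\ge1$ occurs twice in it: since the block begins with $M_0$, this would give a gap of $M_i$ shorter than $P-1/2$. The other messages in the block are thus distinct and have total length $Nb$, so each of $M_1,\dots,M_m$ occurs exactly once. This yields a partition, a contradiction which proves the claim.

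Summing over disjoint blocks gives $\Delta\ge\gamma\lfloor(n_0-1)/N\rfloor$.

Now suppose $\mathrm{OPT}\le\theta/2$. For any $R>\theta/2$, choose $S$ with $\mathrm{ART}(S)<R$. For large $T$ we have $\mathrm{ART}(S,T)\le R$, so $n_0+1\ge p_0T/(2R)$ by Lemma 1. Dividing (2) by $T$ and letting $T\to\infty$ gives
$$\frac{\gamma p_0}{2NR}\le\frac{2R}\theta-1.$$
This is false when $R$ is close enough to $\theta/2$. □

## Appendix B: Time complexity of the algorithm

For step 1, approximate the square roots well enough to obtain a rational $w_i\in[x_i+y_i,\ x_i+y_i+\delta]$, and set $k_i=\lceil w_i/\delta\rceil$. With standard multiple-precision arithmetic [10], this takes time polynomial in the size of the input and of $\varepsilon$.

Step 2 draws $m$ uniform integers. If only a bounded number of fair bits is allowed, reduce a random integer of $\lceil\log_2k_i\rceil+t$ bits modulo $k_i$. The probability of each phase vector, and hence the expected cost, grows by a factor of at most $(1+2^{-t})^m$. A polynomially large $t$ makes the increase less than $\varepsilon$, which is absorbed by halving $\varepsilon$ at the outset.

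For step 3, keep for each message the number $d_j$ of rounds until its next broadcast, initially $u_j$. Repeat the following. Let $(d,j)$ be the lexicographically smallest pair $(d_j,j)$. Stay idle for $d\,\delta(1-\rho(\tau))$, broadcast $M_j$, subtract $d$ from all counters, and reset $d_j$ to $k_j$. Each broadcast takes $O(m)$ operations on numbers of polynomial size.

## Appendix C: The ratio 2

*Proof of Theorem 7. Choice of the spacings.* Again assume that all $p_i>0$. As in [3, 7], we search for a multiplier. For $\lambda\ge0$, the vector
$$z_i(\lambda)=\sqrt{(\ell_i^2+2c_i+\lambda\ell_i)/p_i}$$
minimizes $G+\lambda\rho/2$, coordinate by coordinate. Put $h(\lambda)=\lambda-\lambda\rho(z(\lambda))$. Then
$$G(z(\lambda))\le G(\sigma)+h(\lambda)/2\qquad\text{for every feasible }\sigma,$$
and $z(\lambda)$ is feasible whenever $h(\lambda)>0$.

We have $h(0)=0$. Also $h(\mathcal L)>0$, because $\rho(z(\mathcal L))<\sum_i\sqrt{p_i\ell_i/\mathcal L}\le1$ by Cauchy–Schwarz. Starting from $[0,\mathcal L]$, bisect an interval $[\lambda_-,\lambda_+]$ while keeping $h(\lambda_-)\le\varepsilon/2$ and $h(\lambda_+)>0$. At each midpoint it suffices to enclose $h$ in an interval of length $\varepsilon/2$, since this certifies one of the two conditions.

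After polynomially many steps, $\lambda_+-\lambda_-\le\varepsilon/2$. Each term of $\lambda\rho(z(\lambda))$ is non-decreasing in $\lambda$, so
$$0<h(\lambda_+)\le h(\lambda_-)+\lambda_+-\lambda_-\le\varepsilon.$$

Set $\delta=\varepsilon/2$, and choose a multiple $\tau_i$ of $\delta$ in $[z_i(\lambda_+),\ z_i(\lambda_+)+2\delta]$. This preserves feasibility and increases $G$ by at most $\delta$. By Lemma 6, for every feasible $\sigma$,
$$E[\mathrm{COST}(S)]\le G(\sigma)+\varepsilon\le\max\Big(\frac1\alpha,\frac1{1-\alpha}\Big)\big\{(1-\alpha)A(\sigma)+\alpha B(\sigma)+D(\sigma)\big\}+\varepsilon.$$
This proves the guarantee. Taking $\alpha=1/2$ and $\varepsilon\to0$ gives $\mathrm{OPT}\le2\,\mathrm{LB}_{1/2}$.

*Tightness.* For $0<q\le1/2$, take two messages of zero cost with $(\ell_1,p_1)=(q^2,1-q^2)$ and $(\ell_2,p_2)=(1,q^2)$. The vector $(2q^2,1/q)$ is feasible, and both $A$ and $B$ are at most $q/2+q^2$ there. So $\mathrm{LB}_\alpha\le q/2+q^2$ for every $\alpha$.

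Take any schedule of finite cost and let $T$ be the end of a broadcast. Requests for $M_1$ must wait out the broadcasts of $M_2$. Requests for $M_2$ are bounded as in Lemma 1. Thus
$$\mathrm{ART}(S,T)\ge\frac{p_1n_2}{2T}+\frac{p_2T}{2(n_2+1)}\ge\sqrt{p_1p_2}-\frac1{2T}.$$
Hence $\mathrm{OPT}\ge q\sqrt{1-q^2}$, and $\mathrm{OPT}/\sup_\alpha\mathrm{LB}_\alpha\to2$ as $q\to0$. □
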